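# How Many Hessians Does Bilevel Optimization Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-based bilevel methods solve two linear systems with the lower-level Hessian in every iteration. Solving them with Hessian-vector products costs a factor $\sqrt\kappa$, where $\kappa$ is the lower-level condition number. Solving them directly costs one Hessian per iteration. We determine the whole trade-off between these extremes. Under the standard assumptions with unit constants, and for small $\epsilon$, the best deterministic method that evaluates at most $M$ Hessians uses
$$\Theta\Big(\frac{\kappa^3}{\epsilon}\min\Big\{\sqrt\kappa,\ \Big(1+\frac{\kappa^2}{M\sqrt\epsilon}\Big)^{11/24}\Big\}\Big)$$
oracle calls to make the squared hypergradient norm at most $\epsilon$. The bounds match up to universal constants. The exponent $11/24$ comes from a sharp stability inequality for Hessians of convex functions. If the Hessian is Lipschitz in the Frobenius norm, far fewer evaluations suffice: one Hessian gives $O(\kappa^{16/5}/\epsilon)$ calls, and $\kappa$ Hessians give $O(\kappa^3/\epsilon)$, in every dimension.

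## 1 Introduction

Hyperparameter selection and meta-learning are commonly posed as bilevel problems (Pedregosa, 2016; Franceschi et al., 2018). We study
$$\min_{x\in\mathbb R^m}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^n}g(x,y),$$
where $g(x,\cdot)$ is strongly convex with condition number $\kappa$. The goal is an $\epsilon$-stationary point, meaning $\|\nabla\Phi(x)\|^2\le\epsilon$. The hypergradient is
$$\nabla\Phi(x)=\nabla_1f-\nabla^2_{12}g\,u^*(x),\qquad u^*(x)=[\nabla^2_{22}g]^{-1}\nabla_2f,$$
with all derivatives taken at $(x,y^*(x))$. In this section, all problem constants except the strong convexity parameter equal one.

Most methods approximate $y^*$ and $u^*$ by separate inner loops (Ghadimi & Wang, 2018; Ji et al., 2021; Arbel & Mairal, 2022). Dong et al. (2025) observed that a Newton step for $y$ and the equation for $u$ involve the same matrix, and built their framework NBO on this fact. With conjugate gradients (CG), NBO uses $O(\kappa^3/\epsilon)$ gradients and $O(\kappa^{7/2}\log\kappa/\epsilon)$ Hessian-vector products.

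The inner-loop factor $\sqrt\kappa$ is thus moved from gradients to products, but it remains in the total. It disappears if the shared matrix is formed and factorized in every iteration, which is usually too expensive. This raises the question we answer: *how often must the Hessian be formed, and how many oracle calls does each evaluation save?*

### 1.1 Contributions

- We prove that the Hessian changes more slowly along the solution map than its Lipschitz constant suggests. A lazy version of NBO exploits this by preconditioning both systems with a damped old Hessian.
- We show that this method is optimal among deterministic algorithms for every Hessian budget $M$. Removing the inner-loop factor takes $\Theta(\kappa^2/\sqrt\epsilon)$ Hessians. Fewer than $\kappa^{10/11}/\sqrt\epsilon$ Hessians save at most a constant factor.
- Dong et al. measure matrices in the Frobenius norm. Under that stronger assumption, we remove the inner-loop factor with a number of Hessians independent of $\epsilon$. Our lower bound shows that this is impossible under the operator norm.

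### 1.2 Notation

Subscripts 1 and 2 denote derivatives in $x$ and $y$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_H^2=v^\top Hv$. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We set $1/0=\infty$.

## 2 Lazy Newton-Based Framework

### 2.1 Stability of the Lower-Level Hessian

Let $\mu$ be the strong convexity parameter of $g(x,\cdot)$. Let $L$ and $\rho$ be the Lipschitz constants of the gradient and Hessian of $g$, and let $\kappa=L/\mu$. The full assumptions are in Section 3.1.

If $x$ moves by $\mu^2R/(\rho L)$, then $y^*(x)$ moves by at most $\mu R/\rho$, and the Hessian changes by $O(\mu R)$. Damping the old Hessian by this amount gives a preconditioned condition number $O(1+R)$. This estimate is not tight. The solution moves that far only along directions in which $g$ is nearly flat, and convexity restricts how curvature varies along such directions.

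**Lemma 2.1.** *Let $\phi:\mathbb R^n\to\mathbb R$ be convex with $\rho$-Lipschitz Hessian, and put $\mathcal D=\langle\nabla\phi(y')-\nabla\phi(y),y'-y\rangle$. For every integer $i\ge0$,*
$$\nabla^2\phi(y')\preceq2^i\big(\nabla^2\phi(y)+3(\rho^2\mathcal D)^{1/3}I\big)+2^{-i}\rho\|y'-y\|I.$$

**Proposition 2.2.** *Let $1\le R\le\kappa^3$ and $\|x-x'\|\le\mu^2R/(\rho L)$. Let $H=\nabla^2_{22}g(x,y)$ and $H'=\nabla^2_{22}g(x',y')$, where $y$ and $y'$ are within $\mu/\rho$ of $y^*(x)$ and $y^*(x')$, respectively. Then $P=H+\mu R^{5/6}I$ satisfies*
$$\tfrac1{16}R^{-5/6}P\preceq H'\preceq13R^{1/12}P.$$

The preconditioned condition number is therefore at most $208R^{11/12}$. The construction in Lemma C.2 shows that the exponent $11/12$ is sharp.

### 2.2 Description of the Algorithmic Framework

Write $H_k=\nabla^2_{22}g(x^k,y^k)$ and
$$r_y^k=\nabla_2g(x^k,y^k),\qquad r_u^k=H_ku^k-\nabla_2f(x^k,y^k).$$
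We call $v$ an *inexact solution* of $H_kv=b$ if
$$\|v-H_k^{-1}b\|_{H_k}\le\tfrac14\|H_k^{-1}b\|_{H_k}.\tag{1}$$

The updates of $y$ and $u$ below are those of NBO. We add normalized outer steps and a schedule for evaluating the Hessian. The constants $L_1$ and $\Delta$ are defined in Section 3.1.

**Algorithm 1 (Lazy NBO).** Set $\alpha=\sqrt\epsilon/(136\kappa^2L_1)$ and $r=3\Delta/(M\sqrt\epsilon)$. Initialize as in Appendix B. For $k=0,1,\dots$:

1. Compute $d^k=\nabla_1f(x^k,y^k)-\nabla^2_{12}g(x^k,y^k)u^k$. If $\|d^k\|\le\frac34\sqrt\epsilon$, return $x^k$.
2. If $M\ge1$ and $\lfloor k\alpha/r\rfloor$ takes a new value, start an *epoch*: evaluate and store $\hat H=H_k$.
3. Compute inexact solutions $v^k,w^k$ of $H_kv=r_y^k$ and $H_kw=r_u^k$.
4. Set $y^{k+1}=y^k-v^k$, $u^{k+1}=u^k-w^k$, and $x^{k+1}=x^k-\alpha d^k/\|d^k\|$.

### 2.3 Examples

**Operator-norm setting: Lazy NBO-PCG.** Let $R=\max\{1,\rho Lr/\mu^2\}$. If $R^{11/12}\ge\kappa$, take $P=I$ and $\bar\kappa=\kappa$. Otherwise take $P=\hat H+\mu R^{5/6}I$ and $\bar\kappa=208R^{11/12}$. In line 3, run $\lceil2\sqrt{\bar\kappa}\rceil$ steps of CG from zero with preconditioner $P$. One factorization serves a whole epoch.

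**Frobenius-norm setting: Lazy NBO-QN.** Fix $\lambda\ge\mu$. Maintain a matrix $B\succeq0$, which is reset to $\hat H$ at the start of each epoch. To solve $H_kv=b$, let $q(v)=\frac12v^\top H_kv-b^\top v$ and $v_0=p_0=0$. For $t=0,\dots,T-1$, where $T=\lceil8\sqrt{\lambda/\mu}\rceil$:

1. Set $\tilde v=(tv_t+2p_t)/(t+2)$.
2. Set $d=-(B+\lambda I)^{-1}\nabla q(\tilde v)$. If $\|H_kd-Bd\|>\lambda\|d\|$, replace $B$ by its Frobenius projection onto $\{X\succeq0:Xd=H_kd\}$ and repeat this step. We call this a *rejection*.
3. Set $v_{t+1}=\tilde v+d$ and $p_{t+1}=p_t-\frac{t+1}{2\lambda}\nabla q(v_{t+1})$.

Return $v_T$. This is the accelerated scheme of Monteiro & Svaiter (2013). Learning $B$ from rejected steps follows Jiang & Mokhtari (2023).

## 3 Complexity Analysis

### 3.1 Assumptions

**Assumption 3.1.** All constants below are positive.

- (a) $g(x,\cdot)$ is $\mu$-strongly convex for every $x$.
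- (b) $\nabla g$ is $L$-Lipschitz. The matrices $\nabla^2_{12}g$ and $\nabla^2_{22}g$ are $\rho$-Lipschitz in the operator norm.
- (c) $\nabla f$ is $L_{f,1}$-Lipschitz, and $\|\nabla_2f(x,y^*(x))\|\le L_{f,0}$ for every $x$.
- (d) $\Phi(0)-\inf\Phi\le\Delta$ and $y^*(0)=0$.

The condition $y^*(0)=0$ only removes the one-time cost of the first lower-level solve. Define
$$L_1=L_{f,1}+\frac{\rho L_{f,0}}\mu,\qquad K=\frac{\kappa^2L_1\Delta}\epsilon,\qquad M_*=\frac{\rho L\Delta}{\mu^2\sqrt\epsilon}.$$
With unit constants, $K\asymp\kappa^3/\epsilon$ and $M_*=\kappa^2/\sqrt\epsilon$.

A *vector call* at $(x,y,v)$ returns the values and gradients of $f$ and $g$, and the products $\nabla^2_{12}g\,v$ and $\nabla^2_{22}g\,v$. A *Hessian call* also returns the matrices $\nabla^2_{12}g$ and $\nabla^2_{22}g$.

Let $\mathcal N(M)$ be the least $N$ with the following property. In every dimension, some deterministic algorithm finds an $\epsilon$-stationary point of every problem satisfying Assumption 3.1, using at most $N$ calls, of which at most $M$ are Hessian calls. Query points, memory and arithmetic are unrestricted.

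**Table 1.** Oracle complexity with unit constants and small $\epsilon$.

| Result | Hessian calls | All calls |
|---|---|---|
| NBO-CG (Dong et al., 2025) | $0$ | $O(\kappa^{7/2}\log\kappa/\epsilon)$ |
| NBO with exact Newton directions | $O(\kappa^3/\epsilon)$ | $O(\kappa^3/\epsilon)$ |
| Lower bound (Chen et al., 2026) | $0$ | $\Omega(\kappa^{5/2}/\epsilon)$ |
| Theorems 3.2 and 3.3 | $M\le\kappa^{10/11}/\sqrt\epsilon$ | $\Theta(\kappa^{7/2}/\epsilon)$ |
| Theorems 3.2 and 3.3 | intermediate $M$ | $\Theta(\kappa^{47/12}\epsilon^{-59/48}M^{-11/24})$ |
| Theorems 3.2 and 3.3 | $M\ge\kappa^2/\sqrt\epsilon$ | $\Theta(\kappa^3/\epsilon)$ |
| Theorem 3.5 (Frobenius) | $1$ | $O(\kappa^{16/5}/\epsilon)$ |
| Theorem 3.5 (Frobenius) | $\lceil\kappa\rceil$ | $O(\kappa^3/\epsilon)$ |

### 3.2 Optimal Complexity of Lazy NBO-PCG

Let $N_0=O(\sqrt\kappa\log(2+\kappa L_{f,0}/\sqrt\epsilon))$ be the initialization cost.

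**Theorem 3.2.** *Suppose Assumption 3.1 holds and $\sqrt\epsilon\le LL_1/\rho$. For every integer $M\ge0$, Lazy NBO-PCG returns an $\epsilon$-stationary point. It makes at most $M$ Hessian calls, and its total number of calls is at most*
$$CK\min\{\sqrt\kappa,(1+M_*/M)^{11/24}\}+N_0.$$

**Theorem 3.3.** *Fix the constants in Assumption 3.1, with $\kappa\ge10$. There is $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all integers $M\ge0$,*
$$\mathcal N(M)\ge cK\min\{\sqrt\kappa,(1+M_*/M)^{11/24}\}.$$

**Remark 3.4.** Since $N_0=o(K)$ as $\epsilon\to0$, the two bounds match up to a universal factor, for every choice of the problem constants with $\kappa\ge10$. Lipschitz continuity alone would give the exponent $1/2$, so the improvement in Proposition 2.2 is needed for optimality. At the endpoint $M=0$, the lower bound also shows that NBO-CG is optimal up to its factor $\log\kappa$.

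### 3.3 Complexity of Lazy NBO-QN

**Theorem 3.5.** *Under the hypotheses of Theorem 3.2, suppose also that $\nabla^2_{22}g$ is $\rho$-Lipschitz in the Frobenius norm. Let $M\ge1$, $M_F=\rho^2\Delta/(\mu^2L_1)$, and $\lambda=\mu(1+M_F/M)^{2/5}$. Then Lazy NBO-QN returns an $\epsilon$-stationary point. It makes at most $M$ Hessian calls, and its total number of calls is at most*
$$CK(1+M_F/M)^{1/5}+N_0.$$

The threshold $M_F$ depends on neither $\epsilon$ nor the dimension. With unit constants, $M_F\le\kappa$.

### 3.4 Proof Sketch

For the upper bounds, we measure both residuals in the local inverse-Hessian norm. Reducing them by a constant factor per iteration keeps the hypergradient error below $\sqrt\epsilon/4$. There are $O(K)$ iterations, and their total length is $O(\Delta/\sqrt\epsilon)$. Splitting this length into $M$ epochs gives $R=O(1+M_*/M)$ in Proposition 2.2.

For the lower bound, we build a chain of $\Theta(K)$ coordinates that must be discovered in order. The chain contains at least $2M$ stretches, called *sites*. Entering a site requires a long move along a flat direction. During this move, a block of the Hessian changes from a multiple of the identity into a tridiagonal matrix with condition number of order $\ell^2$.

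Before the move, Hessian calls reveal nothing about this block. After it, the algorithm must spend either a Hessian call on the site or order $\ell$ vector calls per link. A move of length $O(\ell^{24/11})$ suffices, which gives the matching exponent.

## 4 Conclusion

We determined how the oracle complexity of deterministic bilevel optimization depends on the number of Hessian evaluations. The optimum is attained by NBO with one damped preconditioner per epoch. Our bounds count oracle calls, and both lazy methods store an $n\times n$ matrix. We have not proved that the exponent $1/5$ in Theorem 3.5 is optimal, or that Theorem 3.3 extends to randomized algorithms.

# Appendix

Appendix A discusses related work, Appendix B gives the initialization, and Appendix C contains the proofs.

## A More Related Work

**Reusing curvature.** Reusing a Hessian over several Newton steps goes back to Shamanskii (1967), and Doikov et al. (2023) give global rates. Trade-offs between gradient and Hessian calls in single-level optimization are studied by Adil et al. (2025) and Wu et al. (2026). Karimireddy et al. (2018) analyze Newton's method under an assumption of multiplicative Hessian stability. Proposition 2.2 derives a property of this kind from the usual bilevel assumptions.

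In bilevel optimization, Ramzi et al. (2022) reuse quasi-Newton matrices for the hypergradient. Yang et al. (2026), who include a lazy variant, and Bi et al. (2026) apply second-order methods to $\Phi$. Their faster rates in $\epsilon$ use smoothness beyond Assumption 3.1.

**Lower bounds.** We use the zero-chain and resisting-oracle method of Carmon et al. (2020). Inserting a convex chain between the links of a nonconvex one is done by Li et al. (2021) for minimax problems and by Chen et al. (2026) for bilevel problems. The lower-level objective of Chen et al. is quadratic, so one Hessian call reveals all its inner chains. Our construction hides each group of inner chains until it is reached.

## B Initialization Strategy

Define $|b|_k=(\mu\,b^\top H_k^{-1}b)^{1/2}$. Then
$$|b|_k\le\|b\|,\qquad\|H_k^{-1}b\|\le|b|_k/\mu,$$
and (1) is equivalent to $|b-H_kv|_k\le\frac14|b|_k$.

We use the classical bound for CG (Saad, 2003). If the preconditioned condition number is at most $\bar\kappa$, then $T$ steps multiply the error in the $H_k$-norm by at most $2e^{-2T/\sqrt{\bar\kappa}}$. Each step uses one product with $H_k$.

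Take $x^0=0$ and $y^0=0$, so that $r_y^0=0$. Obtain $u^0$ from $N_0$ steps of unpreconditioned CG on $H_0u=\nabla_2f(0,0)$. Then the following holds for $k=0$:
$$|r_y^k|_k\le4L\alpha,\qquad|r_u^k|_k\le24\kappa L_1\alpha.\tag{2}$$

## C Detailed Proofs

### C.1 Proofs of Lemma 2.1 and Proposition 2.2

*Proof of Lemma 2.1.* Fix a unit vector $v$. Let $p_i=y'+2^{-i}(y-y')$ and $h_i=v^\top\nabla^2\phi(p_i)v$. For $\sigma>0$, convexity gives
$$\phi(p_{i+1}\pm\tfrac\sigma2v)\le\tfrac12\phi(p_i\pm\sigma v)+\tfrac12\phi(y').$$
Add these two inequalities and use the Taylor bound
$$|\phi(p+\sigma v)+\phi(p-\sigma v)-2\phi(p)-\sigma^2v^\top\nabla^2\phi(p)v|\le\rho\sigma^3/3.$$
This yields
$$\tfrac{\sigma^2}4h_{i+1}\le\tfrac{\sigma^2}2h_i+\tfrac5{24}\rho\sigma^3+\big[\phi(p_i)+\phi(y')-2\phi(p_{i+1})\big].$$
By convexity, the bracket is at most $\frac12\langle\nabla\phi(y')-\nabla\phi(p_i),y'-p_i\rangle\le\mathcal D/2$. Hence
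$$h_{i+1}\le2h_i+\tfrac56\rho\sigma+2\mathcal D/\sigma^2.$$

Take $\sigma=(\mathcal D/\rho)^{1/3}$, or let $\sigma\to0$ if $\mathcal D=0$. With $b=(\rho^2\mathcal D)^{1/3}$ we get $h_{i+1}\le2h_i+3b$, so $h_i\le2^i(h_0+3b)$. Finally, $v^\top\nabla^2\phi(y')v\le h_i+2^{-i}\rho\|y'-y\|$. ∎

*Proof of Proposition 2.2.* Apply Lemma 2.1 to $\phi=g(x',\cdot)$ at the points $y^*(x)$ and $y^*(x')$. Since $\|\nabla\phi(y^*(x))\|\le L\|x-x'\|$, we have
$$\rho\|y^*(x)-y^*(x')\|\le\mu R,\qquad\rho^2\mathcal D\le\mu^3R^2.$$
Also, $\|\nabla^2\phi(y^*(x))-H\|\le\mu+\mu R/\kappa\le2\mu R^{2/3}$ and $\|\nabla^2\phi(y^*(x'))-H'\|\le\mu$. Given $\theta\ge1$, choose $2^i\in[\theta,2\theta)$. Then
$$H'\preceq2\theta(H+6\mu R^{2/3}I)+\theta^{-1}\mu RI.$$
Taking $\theta=R^{1/12}$ gives $H'\preceq13R^{1/12}P$.

By symmetry, the same inequality holds with $H$ and $H'$ exchanged. Taking $\theta=R^{1/6}$ there gives
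$$P\preceq2R^{1/6}H'+14\mu R^{5/6}I\preceq16R^{5/6}H'.\qquad∎$$

### C.2 Proofs of Theorems 3.2 and 3.5

The hypothesis on $\epsilon$ gives $\rho\kappa\alpha\le\mu/136$.

**Lemma C.1.** *If (2) holds at iteration $k$, then*
$$\|y^k-y^*(x^k)\|\le5\kappa\alpha,\qquad\|d^k-\nabla\Phi(x^k)\|\le\sqrt\epsilon/4.$$
*If both solves satisfy (1), then (2) also holds at iteration $k+1$.*

*Proof.* The point $\bar y=y^k-H_k^{-1}r_y^k$ is within $4\kappa\alpha$ of $y^k$. It satisfies $\|\nabla_2g(x^k,\bar y)\|\le8\rho\kappa^2\alpha^2\le L\alpha$, so it is within $\kappa\alpha$ of $y^*(x^k)$. This proves the first bound.

Let $u^*=u^*(x^k)$, so that $\|u^*\|\le L_{f,0}/\mu$. The vector $H_k(u^k-u^*)-r_u^k$ has norm at most $L_1\|y^k-y^*(x^k)\|$. Thus $\|u^k-u^*\|\le29\kappa L_1\alpha/\mu$, and
$$\|d^k-\nabla\Phi(x^k)\|\le L_1\|y^k-y^*(x^k)\|+L\|u^k-u^*\|\le34\kappa^2L_1\alpha=\sqrt\epsilon/4.$$

By (1), $\|v^k\|\le5\kappa\alpha$, so $(x,y)$ moves by at most $6\kappa\alpha$. Hence $H_{k+1}\succeq H_k/4$ and $|\cdot|_{k+1}\le2|\cdot|_k$. Moreover,
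$$\|r_y^{k+1}-(r_y^k-H_kv^k)\|\le L\alpha+\tfrac\rho2\|v^k\|^2\le2L\alpha.$$
Therefore $|r_y^{k+1}|_{k+1}\le2L\alpha+2L\alpha$.

Next, $H_ku^{k+1}=\nabla_2f(x^k,y^k)+(r_u^k-H_kw^k)$. This gives $\mu\|u^{k+1}\|\le L_{f,0}+11\kappa L_1\alpha$, so $L_{f,1}+\rho\|u^{k+1}\|\le2L_1$. Consequently,
$$\|r_u^{k+1}-(r_u^k-H_kw^k)\|\le12\kappa L_1\alpha,$$
and $|r_u^{k+1}|_{k+1}\le12\kappa L_1\alpha+12\kappa L_1\alpha$. ∎

The maps $x\mapsto(x,y^*(x))$ and $u^*$ are Lipschitz with constants $1+\kappa$ and $(1+\kappa)L_1/\mu$. Hence $\nabla\Phi$ is Lipschitz with constant $(1+\kappa)^2L_1\le4\kappa^2L_1$.

Suppose all solves satisfy (1). By Lemma C.1, the returned point is $\epsilon$-stationary. Every step decreases $\Phi$ by at least
$$\alpha(\|d^k\|-\sqrt\epsilon/4)-2\kappa^2L_1\alpha^2\ge\alpha\sqrt\epsilon/3.$$
There are thus at most $408K$ steps, of total length at most $3\Delta/\sqrt\epsilon$. It follows that at most $M$ Hessians are evaluated. Within an epoch, $x$ travels less than $r$.

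*Proof of Theorem 3.2.* Here $R=\max\{1,3M_*/M\}$. We argue by induction on $k$. Lemma C.1 places all iterates up to $y^k$ within $\mu/\rho$ of the corresponding lower-level solutions. The preconditioned condition number is then at most $\bar\kappa$. This is immediate when $P=I$. Otherwise $R<\kappa^{12/11}$, and it follows from Proposition 2.2.

Since $2e^{-4}<1/4$, both solves satisfy (1), which closes the induction. Each step costs $O(\min\{\sqrt\kappa,R^{11/24}\})$ calls. ∎

*Proof of Theorem 3.5.* For an accepted direction $d$, put $G=\nabla q(v_{t+1})$. Then $G+\lambda d=(H_k-B)d$, so acceptance gives $\langle G,d\rangle\le-\|G\|^2/(2\lambda)$.

Let $v^*$ minimize $q$, and put $\Delta_t=q(v_t)-q(v^*)$. Let $a=(t+1)/(2\lambda)$ and $A_t=t(t+1)/(4\lambda)$. Convexity and $a^2\le A_{t+1}/\lambda$ give
$$A_{t+1}\Delta_{t+1}-A_t\Delta_t\le A_{t+1}\langle G,d\rangle+a\langle G,p_t-v^*\rangle\le\tfrac12\|p_t-v^*\|^2-\tfrac12\|p_{t+1}-v^*\|^2.$$
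Summing yields
$$\|v_T-v^*\|_{H_k}^2\le\frac{4\lambda}{\mu T^2}\|v^*\|_{H_k}^2,$$
which proves (1).

It remains to count rejections. Put $e=\|B-H_k\|_F$. The set onto which $B$ is projected is closed, convex and contains $H_k$. A rejection moves $B$ by more than $\lambda$, so it decreases $e^2$ by more than $\lambda^2$.

At the start of an epoch, $e=0$. Each outer step increases $e$ by at most $\gamma=6\rho\kappa\alpha$. The $(i+1)$-st step of the epoch therefore increases $e^2$ by at most $(2i+1)\gamma^2$. The total increase within an epoch is at most $(\gamma r/\alpha)^2=(18\mu M_*/M)^2$.

Each trial costs $O(1)$ calls, so the total after initialization is
$$O\Big(K\sqrt{\lambda/\mu}+\frac{\mu^2M_*^2}{\lambda^2M}\Big).$$
Substitute $M_*^2=KM_F$ and the value of $\lambda$. ∎

### C.3 Proof of Theorem 3.3

Symbols introduced here are local to this proof. We write $\|\nabla^kF\|$ for the supremum of the operator norm of the $k$-th derivative. The notation $o(1)$ refers to $\epsilon\to0$ with the problem constants fixed, uniformly in $M$.

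Replacing $(f,g,\epsilon)$ by $(f(\cdot/b),\,a\,g(\cdot/b),\,\epsilon/b^2)$ preserves $\kappa$, $K$, $M_*$ and the oracle complexity. We may therefore assume that $\mu=1$, $L=\kappa$, and $\rho$ is a sufficiently large universal constant.

#### Step 1: The fastest change of a Hessian

**Lemma C.2.** *There are universal constants $C_0\ge1$ and $c_0\in(0,1/8]$ with the following property. Let $\delta\ge1$, $s=C_0\delta^{12/11}$, $\delta_1=\delta^2/(\delta+s)$, and let $0\preceq Z\preceq I$ have any size. There is a smooth function $\Psi(t,q)$, with $t$ scalar, such that:*

- *(a) $3I\preceq\nabla^2\Psi\preceq C\delta I$ and $\|\nabla^3\Psi\|\le C$;*
- *(b) $\nabla_q\Psi(t,q)\in\operatorname{span}\{q,Zq\}$, and $\Psi(t,0)=2t^2$ for $t\in[-c_0,s+c_0]$;*
- *(c) $\nabla^2\Psi(0,0)=\operatorname{diag}(4,(4+\delta_1)I)$;*
- *(d) $\Psi(t,q)=2t^2+\frac12q^\top(4I+\delta Z)q$ when $|t-s|\le c_0$ and $\|q\|\le c_0$.*

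*Proof.* Fix a smooth convex function $\upsilon$ with $\upsilon(a)=1/4$ for $a\le0$ and $\upsilon(a)=a$ for $a\ge1/2$. The function
$$\Gamma(a,v)=\sqrt{\upsilon(a)^2+\|v\|^2}-a$$
is convex, and its second and third derivatives are bounded by $C$. For $a\ge1/2$, it satisfies $\Gamma(a,0)=0$ and $\nabla_v^2\Gamma(a,0)=I/a$.

Let $\delta_2=\delta_1^2/s$. Fix a smooth $[0,1]$-valued bump that is supported in $[1/2,3/2]$ and equals one at $1$. Let $\vartheta(t)$ be $\delta_1^2/(\delta_1+t)$ times this bump evaluated at $t/s$. Then $|\vartheta^{(k)}|\le C\delta_2s^{-k}$ for $k\le3$. With $v=(I-Z)^{1/2}q$, define
$$\Psi_1=\delta^3\,\Gamma\Big(1+\frac{s-t}\delta,\frac{Z^{1/2}q}\delta\Big),\qquad\Psi_2=\delta_1^3\,\Gamma\Big(1+\frac t{\delta_1},\frac v{\delta_1}\Big),$$
$$\Psi_3=\vartheta(t)\,\delta_2^2\big(e^{-\|v\|^2/(2\delta_2^2)}-1\big),\qquad\Psi^0=2t^2+2\|q\|^2+\Psi_1+\Psi_2+\Psi_3.$$
Since $\delta_2\le\delta_1\le\delta\le s$, we have $\|\nabla^2\Psi^0\|\le C\delta$ and $\|\nabla^3\Psi^0\|\le C$.

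Only $\Psi_3$ can violate convexity. On the support of $\vartheta$, put
$$u=\delta_1+t\in[s/2,5s/2],\qquad\zeta=\|v\|/\delta_2,\qquad E=e^{-\zeta^2/2}.$$
There $\Psi_2=\delta_1^2(\sqrt{u^2+\|v\|^2}-u)$. For large $C_0$ we have $\delta_2^2\le u^2/6$, and hence
$$(1+\|v\|^2/u^2)^{-3/2}\ge e^{-\zeta^2/4}\ge E(1+\zeta^2/4).$$
The second derivatives in a direction $(\dot t,\dot v)$ therefore satisfy
$$\Psi_2''\ge\frac{\delta_1^2\|u\dot v-v\dot t\|^2}{(u^2+\|v\|^2)^{3/2}}\ge\frac{\delta_1^2}uE\Big(1+\frac{\zeta^2}4\Big)\Big\|\dot v-\frac{v\dot t}u\Big\|^2,$$
$$\Psi_3''\ge-\vartheta E\|\dot v\|^2-2|\vartheta'|\delta_2\zeta E\|\dot v\||\dot t|-|\vartheta''|\delta_2^2\dot t^2.$$
Add these, using $\vartheta\le\delta_1^2/u$ and $\delta_1^2/u\in[2\delta_2/5,2\delta_2]$. We obtain
$$(\Psi_2+\Psi_3)''\ge E\Big[\frac{\delta_2}{10}\zeta^2\|\dot v\|^2-C(1+\zeta^2)\frac{\delta_2^2}s\zeta\|\dot v\||\dot t|\Big]-C\frac{\delta_2^3}{s^2}\dot t^2\ge-C\frac{\delta_2^3}{s^2}\dot t^2.$$
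The last step completes the square in $\zeta\|\dot v\|$ and uses the boundedness of $E(1+\zeta^2)^2$. These constants do not depend on $C_0$, and
$$\delta_2^3/s^2\le\delta^{12}/s^{11}=C_0^{-11}.$$
A large $C_0$ thus gives $\nabla^2\Psi^0\succeq\frac72I$.

The function $\Psi^0$ is even in $q$, and $\Psi^0(t,0)=2t^2$ on $[-\delta_1/2,s+\delta/2]$. Its $q$-Hessian is $4I+\delta_1Z+\delta_1(I-Z)$ at $(0,0)$. At $(s,0)$ it is $4I+\delta Z$, because the contributions of $\Psi_2$ and $\Psi_3$ cancel.

Let $T$ be the quadratic in (d), which is the second-order Taylor polynomial of $\Psi^0$ at $(s,0)$. Let $\eta$ be a smooth radial cutoff about $(s,0)$, equal to one within distance $2c_0$ and zero beyond $4c_0$. Set $\Psi=\Psi^0+\eta\,(T-\Psi^0)$. The correction has second derivative at most $Cc_0$ and third derivative at most $C$. Choose $c_0$ so that $Cc_0\le1/2$ and $2c_0\le1/(1+C_0)\le\delta_1$. All terms depend on $q$ only through $\|q\|^2$ and $q^\top Zq$, so (a)–(d) follow. ∎

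#### Step 2: A chain arranged on a tree

We need a chain that splits into bounded pieces of increasing length scales. This will let the lower-level objective carry the fine pieces.

Fix smooth, nonnegative, nondecreasing functions $\chi,\varphi,\omega$ whose derivatives are supported in $[-2,3]$, such that:

- $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$;
- $\varphi'\ge1$ on $[-1,2]$;
- $\omega=0$ on $(-\infty,1/2]$ and $\omega'\ge1$ on $[1,2]$.

Take a complete binary tree of height $D$, with leaves at height zero, and put $r_j=2^{2j/3}$. Each node $\nu$ has a coordinate $b_\nu$. An internal node, with children $\nu0$ and $\nu1$, also has a *switch* coordinate $a_\nu$. Order the coordinates recursively: the subtree of $\nu0$, then $a_\nu$, then the subtree of $\nu1$, then $b_\nu$.

Fix a height $J$ with $2\le J\le D$ and a length $\Lambda\in[10r_J,2^J]$. The switches at height $J$ are called *long*. For a node at height $j$, define the flag $e_\nu=\chi(b_\nu/r_j)$. For an internal node, define
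$$\theta_\nu=\chi(a_\nu/r_j)\ \text{ if }j\ne J,\qquad\theta_\nu=1-\chi(|a_\nu-\Lambda|/r_J)\ \text{ if }j=J.$$

For a leaf, set $V_\nu=v_\nu=\varphi(b_\nu)$. For an internal node at height $j$, set
$$v_\nu=A_{j-1}\theta_\nu+r_j\big[\omega(a_\nu/r_j)+e_{\nu0}\varphi(a_\nu/r_j)+e_{\nu1}\varphi(b_\nu/r_j)\big],$$
$$V_\nu=(1-\theta_\nu)V_{\nu0}+\theta_\nu V_{\nu1}+v_\nu.$$
Here $A_0=\sup\varphi$ and $A_j=2A_{j-1}+r_j(\sup\omega+2\sup\varphi)$. By induction, $0\le V_\nu\le A_j\le C2^j$.

Write $V=V_{\rm root}=\sum_\nu m_\nu v_\nu$, where
$$m_{\rm root}=1,\qquad m_{\nu0}=m_\nu(1-\theta_\nu),\qquad m_{\nu1}=m_\nu\theta_\nu.$$
These weights depend only on the switches, and they sum to one at each height.

The long switches form one *type* of coordinate. The remaining coordinates at height $j$ form type $j$. Add any number of *dummy* coordinates to each type. Let $\bar z$ be the vector of all these coordinates, and let $\bar z^{(j)}$ be its part of type $j$.

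Define $W$ by $W(0)=0$ and by letting $W'$ interpolate linearly between
$$(-r_J,-\kappa),\ (0,0),\ (r_J,-1),\ (\Lambda-r_J,-1),\ (\Lambda,0),\ (\Lambda+r_J,\kappa),$$
with $W'$ constant outside this range. Finally, put
$$\Pi_{j,i}=\sqrt{100r_i^2+\|\bar z^{(j)}\|^2},\qquad F=-V+\sum_{j=0}^D\Pi_{j,j}+\sum_{a_\nu\text{ long}}W(a_\nu).$$

**Lemma C.3.** *If $b_{\rm root}=0$, then at least one of the following holds:*

1. *$\|\nabla_{\bar z^{(j)}}F\|\ge1/100$ for some $j$;*
2. *some long switch has $a_\nu\in[-r_J,\Lambda]$ and $|\partial F/\partial a_\nu|\ge1$;*
3. *some long switch has $|\partial F/\partial a_\nu|\ge\kappa$.*

*Proof.* Suppose none holds. For a switch at height $j$,
$$\partial V/\partial a_\nu=m_\nu\big[\theta_\nu'(A_{j-1}+V_{\nu1}-V_{\nu0})+\omega'(a_\nu/r_j)+e_{\nu0}\varphi'(a_\nu/r_j)\big].$$
All terms are nonnegative, except that the expression is nonpositive for a long switch with $a_\nu\ge\Lambda$. Also,
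$$\partial V/\partial b_\nu\ge m_\nu e_{\nu1}\varphi'(b_\nu/r_j),$$
where $e_{\nu1}$ is read as $1$ for a leaf.

Call $\nu$ *live* if $m_\nu=1$. If a node $\nu$ at height $j$ is live, so is its parent. Among the coordinates of type $j$, only $a_\nu$, $b_\nu$ and the $b$-coordinate of the sibling of $\nu$ can then have a nonzero partial derivative in $V$. This can happen only when their absolute values are at most $3r_j$.

On the vector $z'$ of all other coordinates of type $j$, the gradient of $F$ is $z'/\Pi_{j,j}$. Thus $\|z'\|\le\Pi_{j,j}/100$, which gives $10r_j\le\Pi_{j,j}\le12r_j$. Every coordinate $\zeta$ of type $j$ satisfies $\partial_\zeta F=\zeta/\Pi_{j,j}-\partial_\zeta V$. Hence
$$\zeta\ge-r_j,\qquad\text{and}\qquad\zeta\le2r_j\ \Longrightarrow\ \partial_\zeta V<1.\tag{3}$$

We show by induction on height that every live node has $b_\nu>2r_j$, and so $e_\nu=1$. For a leaf this follows from (3). Let $\nu$ be a live internal node. We first show that $\theta_\nu=1$.

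- Suppose $j\ne J$. The term $\omega'$ and (3) exclude $a_\nu\in[r_j,2r_j]$. If $a_\nu<r_j$, then $\nu0$ is live, so $e_{\nu0}=1$, and the term $\varphi'$ contradicts (3). Thus $a_\nu>2r_j$.
- Suppose $j=J$. If $a_\nu\le-r_J$ or $a_\nu\ge\Lambda+r_J$, alternative 3 holds. If $a_\nu\in[r_J,\Lambda-r_J]$, alternative 2 holds. If $|a_\nu|<r_J$, then $\nu0$ is live, so $e_{\nu0}=1$, and alternative 2 holds again. Thus $|a_\nu-\Lambda|<r_J$.

In both cases $\nu1$ is live, so $e_{\nu1}=1$, and (3) gives $b_\nu>2r_j$. The root is live, which contradicts $b_{\rm root}=0$. ∎

#### Step 3: Sites and inner chains

A *site* consists of a long switch $a_\nu$ and the subtree of $\nu1$. There are $2^{D-J}$ sites, each with $2^{J-1}$ leaves.

Fix an integer $\ell\ge1$ and put $\delta=216\ell^2$. Attach a *line* $\bar q_\nu\in\mathbb R^{3\ell}$ to each leaf in a site. Line coordinates form one more type, which also receives dummies. Let $\mathbf i$ and $\mathbf o$ be the normalized indicator vectors of the first and last thirds of a line.

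Let $Z_0$ be one quarter of the Laplacian of the path on $3\ell$ vertices, and put $\xi=(4I+\delta Z_0)^{-1}\mathbf i$. Then
$$\|\xi\|\le1/4,\qquad\mathbf o^\top\xi\ge1/24.\tag{4}$$
Indeed, the constant eigenvector contributes $1/12$ to $\mathbf o^\top\xi$. The other eigenvalues of $Z_0$ are at least $\sin^2(\pi/(6\ell))\ge1/(9\ell^2)$, so their total contribution has absolute value at most $1/24$.

Let $c_1\le c_0$ be a small universal constant. Define $\hat F(\bar z,\bar q)$ like $F$, but replace the flag of each leaf in a site by
$$e_\nu=\chi(b_\nu)\,\chi(96\,\mathbf o^\top\bar q_\nu/c_1).$$
From now on, $v_\nu$ uses these flags. Let $V^{(i)}$ be the sum of $m_\nu v_\nu$ over the nodes at height $i$. We claim that
$$\|\nabla^kV^{(i)}\|\le C2^ir_i^{-k}\qquad(0\le k\le3).\tag{5}$$

Each $v_\nu$ at height $i$ satisfies this bound. The function $V^{(i)}$ is obtained from them by forming $(1-\theta_\nu)X_{\nu0}+\theta_\nu X_{\nu1}$ successively at the heights $j>i$. By the Leibniz rule, this operation multiplies a common bound on $\max_{k\le3}r_i^k\|\nabla^kX\|$ by at most $1+Cr_i/r_j$. The product of these factors is bounded, which proves (5).

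For a cutoff level $j_0\le D$ and each $i<j_0$, set
$$F_i=-V^{(i)}+\sum_{j\le i}(\Pi_{j,i}-\Pi_{j,i+1})+\text{const},\qquad F_i(0)=0.$$
Each difference in the sum has $k$-th derivative at most $Cr_i^{1-k}$, and $(i+1)r_i\le C2^i$. Thus $F_i$ also satisfies (5). The remainder is
$$F_+:=\hat F-\sum_{i<j_0}F_i=-\sum_{i\ge j_0}V^{(i)}+\sum_j\Pi_{j,\max\{j,j_0\}}+\sum_{a_\nu\text{ long}}W(a_\nu)+\text{const}.$$
It satisfies
$$\operatorname{Lip}(\nabla F_+)\le C2^{-j_0/3}+\kappa/r_J,\qquad\|\nabla F_+\|\le C2^{D/3}+\kappa2^{(D-J)/2}.\tag{6}$$

#### Step 4: The bilevel instance

**Parameters.** Put $\beta_1=cL_{f,1}$ and $\beta=\beta_1+L_{f,0}/8$, so that $\beta\asymp L_1$. Choose $j_0$, independently of $\epsilon$, so that $\beta\cdot C2^{-j_0/3}\le L_{f,1}/4$ for the constant in (6). Set
$$h=\frac{1000\sqrt\epsilon}{\kappa\beta},\qquad\ell=\big\lfloor c\min\{\sqrt\kappa,(M_*/M)^{11/24}\}\big\rfloor.$$
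Assume $\ell\ge1$ for now.

Take $s$ from Lemma C.2, and put $\Lambda=s/h$ and $J=\lceil\log_2\Lambda\rceil$. Let $D$ be the largest integer with $2^D\le c\Delta/(\beta h^2)$. Then
$$2^D\asymp K,\qquad2^{D-J}\asymp M_*/\ell^{24/11}.$$
Choosing the constant in $\ell$ small enough ensures that $2^{D-J}\ge2M$, and that $C\delta+2\le\kappa/2$ for the constant in Lemma C.2(a).

Since $1\le s\le C\kappa^{12/11}$, we have $r_J\to\infty$ and $hr_J=o(1)$. All earlier requirements on $D,J,\Lambda,j_0$ hold for small $\epsilon$.

**Objectives.** The lower-level variable is $y=(z,q,w)$, where $z=h\bar z$, $q=h\bar q$, and $w$ is scalar. The upper-level variable $x$ has the same index set as $z$.

For a site, let $t$ be its long switch and $\mathbf b$ the vector of its leaf coordinates, both taken from $z$. Let $\mathbf q$ collect its lines, taken from $q$. Apply Lemma C.2 with $Z$ equal to $Z_0$ on each line.

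Fix a smooth $[0,1]$-valued bump $\gamma(t)$ that equals one for $|t-s|\le c_0/2$ and zero for $|t-s|\ge c_0$. Fix a compactly supported smooth radial cutoff $\eta$ that equals one on the unit ball. Define
$$p=\frac{c_1\gamma(t)\,\mathbf b}{\sqrt{1+\|\mathbf b\|^2}},\qquad\Xi=-\eta(\mathbf q)\sum_\nu p_\nu\,\mathbf i^\top q_\nu+\tfrac12(\mathbf i^\top\xi)\|p\|^2.$$
The derivatives of $\Xi$ up to order three are at most $Cc_1$. Choose $c_1$ so that this bound is at most one.

Fix a smooth function $\sigma$ that has compactly supported derivative and equals the identity on $[-1,1]$. Put
$$Q_i=h^2F_i(z/h,q/h),\qquad Q=\sum_{i<j_0}Q_i,$$
$$G=2w^2-\sum_{i<j_0}hr_i\,\sigma\Big(\frac w{hr_i}\Big)Q_i+\frac{Q^2}8.$$
Let $z^\circ$ be $z$ with the long switches removed and all dummies kept. The instance is
$$g=2\|z^\circ\|^2-\frac\kappa2\langle x,z\rangle+\sum_{\rm sites}\big(\Psi(t,\mathbf q)+\Xi\big)+\frac{4+\delta_1}2\|q_{\rm dummy}\|^2+G,$$
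$$f=\frac{L_{f,0}}2w+\beta_1Q+\beta h^2F_+(z/h,q/h).$$

**Regularity.** By (5), the $i$-th summand of $G$ has $k$-th derivative at most $Ch^{3-k}2^ir_i^{1-k}$. For $k=3$ this is $C2^{-i/3}$, which is summable. Since $j_0$ is fixed, the $k$-th derivative of $Q^2$ is $O(h^{4-k})$. Therefore
$$\|\nabla^2(G-2w^2)\|=o(1),\qquad\|\nabla^3G\|\le C.$$
Different sites use disjoint coordinates. Lemma C.2(a) and the bound on $\Xi$ now give $\nabla^2_{22}g\succeq I$, $\|\nabla^2g\|\le\kappa$, and $\|\nabla^3g\|\le C\le\rho$.

We also have $\|\nabla^2Q\|\le C$. By (6) and the choices of $\beta_1$ and $j_0$, the gradient of $f$ is $L_{f,1}$-Lipschitz. Since $2^D=O(h^{-2})$ and $2^{D-J}=O(h^{-1})$, (6) also gives $\|\nabla f\|\le L_{f,0}/2+o(1)$. Thus Assumption 3.1(a)–(c) holds.

**The solution map.** We minimize $g$ over $w$, then $q$, then $z$.

Since $|Q|=o(h)$, we have $G=2(w-Q/4)^2$ near $w=Q/4$. By convexity, this point minimizes $G$ over $w$, with value zero.

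Now consider a site. If $p=0$, the minimizer over $\mathbf q$ is zero, by Lemma C.2(b). If $p\ne0$, then $|t-s|<c_0$. Near the point $q_\nu=p_\nu\xi$, Lemma C.2(d) and (4) give
$$\Psi+\Xi=2t^2+\tfrac12\sum_\nu\|q_\nu-p_\nu\xi\|^2_{4I+\delta Z_0}.$$
In both cases the minimizer is $q_\nu=p_\nu\xi$, with value $\Psi(t,0)$.

The remaining objective is separable in $z$. Each coordinate of $z^\circ$ equals $\kappa/8$ times the corresponding coordinate of $x$. Each long switch solves $\partial_t\Psi(t,0)=\kappa x_t/2$. Hence
$$dt/dx_t\ge1\ \text{ always},\qquad dt/dx_t=\kappa/8\ \text{ if }t\in[-c_0,s].\tag{7}$$

In particular, $y^*(0)=0$. Substituting $w=Q/4$ in $f$ shows that $\Phi=\beta h^2\hat F$ at the lower-level solution. Therefore
$$\Phi(0)-\inf\Phi\le\beta h^2(A_D+2^{D-J}\Lambda)\le C\beta h^22^D\le\Delta,$$
which verifies Assumption 3.1(d).

**Lemma C.4.** *If the coordinate of $x$ indexed by $b_{\rm root}$ is zero, then $\|\nabla\Phi(x)\|>\sqrt\epsilon$.*

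*Proof.* Let $\tilde F(\bar z)$ be $\hat F$ with the optimal lines substituted. Its modified flags are $\chi(b_\nu)\chi(o_\nu)$, where
$$o_\nu=96(\mathbf o^\top\xi)\,\gamma(t)\,b_\nu\big/\sqrt{1+\|\mathbf b\|^2}.$$

Suppose first that $\|\bar z^{(0)}\|\ge1/h$. Differentiate along $\tau\mapsto\tau\bar z^{(0)}$ at $\tau=1$. The derivative of $o_\nu$ has absolute value at most $|o_\nu|$. Hence the derivatives of all leaf flags and of all $\varphi(b_\nu)$ are bounded by $C$. Only $V^{(0)}$ and $V^{(1)}$ are affected, and their weights sum to one, so the derivative of $V$ is at most $C$. The derivative of $\Pi_{0,0}$ is $(1-o(1))\|\bar z^{(0)}\|$. Thus $\|\nabla_{\bar z^{(0)}}\tilde F\|\ge1/2$.

On the open set $\|\bar z^{(0)}\|<1/h$, we have $\tilde F=F$. Indeed, a modified flag has nonzero weight only if its site satisfies $|t-s|\le2hr_J$, and then $\gamma(t)=1$. If also $b_\nu\ge1$, then (4) gives $o_\nu\ge2$, so $\chi(o_\nu)=1$. Lemma C.3 therefore applies.

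In all cases, the chain rule and (7) give $\|\nabla\Phi(x)\|\ge\kappa\beta h/800>\sqrt\epsilon$. ∎

#### Step 5: What a call reveals

Arrange the non-dummy coordinates other than $w$ in *blocks*. Each tree coordinate is one block, in the order of Step 2. Immediately after each leaf of a site, insert its line in the following order: the first third as one block, the middle third as $\ell$ single blocks, and the last third as one block. Each site occupies an interval of this order.

Let $S$ consist of $w$, a prefix of the blocks, and any set of dummies. An index in $S$ refers to both its $x$-copy and its $z$-copy. Let $S^+$ add the next block. Let $S^{++}$ extend $S^+$ to the end of the site containing that block, if there is one; otherwise let $S^{++}=S^+$.

**Lemma C.5.** *Suppose $x,y,v$ are supported on $S$.*

- *(a) The vectors returned by a vector call are supported on $S^+$.*
- *(b) The matrix $\nabla^2g(x,y)$ is block diagonal with respect to $S^{++}$ and its complement. On the complement, it commutes with every orthogonal map that acts within types and acts identically on $x$ and $z$.*

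*Proof.* Near the query, each $V^{(i)}$ is independent of the coordinates outside $S^+$. To see this, note that such a coordinate and its preceding block are both zero. Flags, the functions $\theta_\nu$, and $\omega$ vanish near zero. The remaining dependence is through $\varphi$, and there are two cases.

- For a coordinate of an internal node, $\varphi$ is multiplied by a flag that vanishes when the preceding block is near zero.
- For a leaf other than the first, the preceding block is the switch of an ancestor whose right subtree contains the leaf. The weight of the leaf vanishes when this switch is near zero.

Thus $Q_i$ and $G$ depend locally on coordinates outside $S^+$ only through the squared norms of their types. Their gradients and Hessians have the asserted form. The same argument and $W'(0)=0$ handle $\nabla f$.

The gradient of $\Psi$ extends the support along a line by at most one coordinate, by Lemma C.2(b). The gradient of $\Xi$ adds only the first third of a line whose leaf is in $S$. Both gradients vanish on a site whose coordinates are all zero. Hence $\nabla g$ maps vectors supported on $S$ to vectors supported on $S^+$. Differentiating along $(0,v)$ proves (a).

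Each site lies entirely inside or entirely outside $S^{++}$. On an outside site, $\Xi$ vanishes near the query, and the Hessian of $\Psi$ is given by Lemma C.2(c). This agrees with the Hessian on the dummies of the corresponding types, which proves (b). ∎

#### Step 6: The adversary

Consider a deterministic algorithm that uses at most $N$ calls, at most $M$ of them Hessian calls. Give each type $3(N+1)$ dummies. Let $U$ be orthogonal, fix $w$, act within types, and act identically on $x$ and $z$. The rotated pair $(f\circ U^{-1},g\circ U^{-1})$ satisfies Assumption 3.1.

The adversary maintains such a map $U$ and a set $S$, initially $\{w\}$. It changes $U$ only on coordinates outside $S$, and answers a query as follows.

1. Within each type, the query consists of at most three vectors. Redefine $U$ outside $S$ so that these vectors lie in the span of the images of $S$ and of three unused dummies. Add those dummies to $S$.
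2. Answer according to $U$. Replace $S$ by $S^+$ after a vector call, or by $S^{++}$ after a Hessian call.

By Lemma C.5, later changes to $U$ do not alter earlier answers. The final $U$ therefore defines one instance consistent with the entire run.

Apply the first rule to the output as well. By Lemma C.4, the output can be $\epsilon$-stationary only if $S$ contains the last block, $b_{\rm root}$.

Each Hessian call adds blocks from at most one site. Since $2^{D-J}\ge2M$, at least $2^{D-J-1}$ sites are traversed by vector calls alone, one block per call. Each has at least $2^{J-1}\ell$ blocks. Hence
$$N\ge2^{D-2}\ell\ge cK\min\{\sqrt\kappa,(1+M_*/M)^{11/24}\}.$$

Finally, suppose $\ell=0$, so that the minimum above is bounded by a universal constant. Use the same construction with no long switches, sites or lines. Then $\|\nabla^2g\|\le\kappa/2+5\le\kappa$, and every call of either kind adds one block. Thus $N\ge2^D\ge cK$. ∎
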